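# ON THE BEST GAME-INDEPENDENT RATE OF LEARNING A ZERO-SUM GAME AGAINST A NO-REGRET OPPONENT

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Tanaka and Homma [1], following Nazin and Poznyak [2], asked how a player can find an optimal strategy of an unknown zero-sum game while he plays it and sees only his own random payoffs. Recent work bounds the distance from optimality of the strategies actually played, with constants that do not depend on the entries of the matrix. Up to logarithms, the rate is $n^{-1/8}$ in [3] and $n^{-1/4}$ in [5] (see [4] for a lower bound). It is $n^{-1/2}$ when the opponent's actions are observed [6].

All these results prescribe the behaviour of both players, as does the one-sided guarantee in [7]. An antagonist has no reason to follow such a prescription, and it is more natural to assume only that his regret is small. This assumption is enough for learning by time averages [8]. For the played strategies, the closest result we know is [9], where the player knows the matrix and the opponent uses one of a list of algorithms. Usual no-regret rules themselves need not converge [10]. We know of no game-independent rate for the played strategy under a regret assumption alone.

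In this paper we determine this rate for three kinds of regret. We assume that the payoffs have second moments at most one and that the learner knows a bound for the opponent's regret. The opponent is otherwise arbitrary, and may know the matrix and the learner's current mixed strategy. We ask for a bound on exploitability which holds with high probability at all stages simultaneously, with a constant polynomial in the size of the game.

* If the regret of the whole play up to stage $n$ is $O(n^\beta)$ with $\beta<1$, the rate is logarithmic. One can attain $1/\log n$, $1/(\log n\,\log\log n)$, and so on. One cannot attain any $a[n]\to0$ with $\sum a[n]/n<\infty$, even if the regret is never positive.
* If the regret is $O(\sqrt n)$ on every interval of the first $n$ stages, one can attain $n^{-1/4}(\log n)^{-1/2}$, and neither exponent can be improved.
* If it is $O(\sqrt{\tau\log n})$ on every such interval of length $\tau$, one can attain $n^{-\gamma}$ for $\gamma<1/3$ but not for $\gamma>1/3$.

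One algorithm gives all the upper bounds, and one construction gives all the lower bounds. The latter do not exclude faster rates whose constants depend on the matrix or grow exponentially with its size.

Cautious steps out of a region known to be good are familiar from safe optimization [11]. Our Lemma 1 combines the centre-of-gravity method with the aim of short total movement, as in [12], and with volumes of thickened bodies, as in [13]. The slow reaction of no-regret learners was exploited for another purpose in [14].

## 2. Formulation of the game

Player I has $m\ge2$ pure strategies and player II has $l$. If they choose $i$ and $j$, player I receives a random payoff $\xi$ with

$$\mathrm E[\xi\mid i,j]=r_{ij},\qquad \mathrm E[\xi^2\mid i,j]\le1. \tag{1}$$

Let $A=(r_{ij})$ and $V(p,q)=p^TAq$. Let $S$ be the simplex of mixed strategies of player I, and let $\|\cdot\|$ be the $\ell_1$-norm. Put

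$$f(p)=\min_jV(p,j),\qquad v=\max_{p\in S}f(p),\qquad D(p)=v-f(p).$$

The *exploitability* $D(p)$ vanishes exactly on the optimal strategies. Since $|r_{ij}|\le1$, we have $0\le D\le2$ and $|f(p)-f(p')|\le\|p-p'\|$.

At stage $n$, player I chooses $p[n]\in S$ from his own earlier pure strategies and payoffs, possibly with private randomization. Player II chooses a mixed strategy $q[n]$, and may use $A$, the whole past and $p[n]$. The pure strategies $i_n$ and $j_n$ are then drawn independently, and player I receives a fresh payoff $\xi[n]$ satisfying (1). For a rule such as that of [1], $p[n]$ is a function of the past play, so knowing it gives player II nothing more.

The regret of player II on the stages $s+1,\dots,t$ is

$$R(s,t)=\max_j\sum_{n=s+1}^t\{V(p[n],q[n])-V(p[n],j)\}.$$

For $K\ge1$ and $0\le\beta<1$ we consider three conditions:

(a) $R(0,t)\le Kt^\beta$ for all $t\ge1$;

(b) $R(s,t)\le Kt^\beta$ for all $0\le s<t$;

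(c) $R(s,t)\le K(t-s)^\beta(\log3t)^{1-\beta}$ for all $0\le s<t$.

These bound the external, the adaptive [15] and the strongly adaptive [16] regret. We write the right-hand side as $Kb(s,t)$. Take $\beta=1/2$ and let player II observe his past loss vectors. Then, for a suitable $K$, exponential weights satisfy (a), the projected gradient method [17] satisfies (b), and the method of [18] satisfies (c).

In the three cases respectively, put

$$T_n(\varepsilon)=n,\qquad T_n(\varepsilon)=\frac{n^\beta}{\varepsilon},\qquad T_n(\varepsilon)=\frac{\log3n}{\varepsilon^{1/(1-\beta)}},$$

and let

$$w_n(\varepsilon)=\varepsilon/T_n(\varepsilon). \tag{2}$$

Roughly, player II can ignore a weakness of size $\varepsilon$ for $T_n(\varepsilon)$ stages. So $w_n(\varepsilon)$ is the speed at which player I can enter untested parts of $S$ while risking only $\varepsilon$.

Below, $\log_\nu$ denotes the $\nu$ times iterated logarithm.

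## 3. Search along a short route and trials of strategies

Since movement is slow, we need a cutting-plane method whose route stays bounded however high the required accuracy is. Put

$$N(\eta)=3m\log(5/\eta),\qquad L=2(72m)^3+3.$$

LEMMA 1. *Let $0<\eta\le1$. A searcher names points $y_1,y_2,\dots$ of $S$, and after naming $y_k$ he receives an arbitrary answer $g_k\in[-1,1]^m$. He can proceed so that he stops after at most $N(\eta)^2$ points, with $\sum_k\|y_{k+1}-y_k\|\le L-2$ and*

$$\min_k\langle g_k,p-y_k\rangle\le\eta\qquad\text{for all }p\in S. \tag{3}$$

PROOF. Let $U$ be the set of $p\in S$ such that $\langle g_k,p-y_k\rangle>\eta$ for all answers received so far. It is convex and decreasing, and we must make it empty. Balls are closed, and balls and volumes are taken in the affine hull of $S$. To *clear* a ball means to make $U$ disjoint from it. Naming $y$ clears the ball $B(y,\eta)$.

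We first show that, for $0<r\le1$, a ball $B$ of radius at most 2 can be cleared by clearing at most $N(r)$ balls of radius $r$ with centres in $B\cap S$.

While $U\cap B$ is not empty, let $W$ be the union of the balls of radius $r/2$ centred in $U\cap B$. This set is convex. Let $z$ be its centre of gravity, choose $y\in U\cap B$ with $\|y-z\|\le r/2$, and clear $B(y,r)$. The new $W$ is a convex subset of the old one and does not contain $z$.

By Grünbaum's theorem [19], a closed half-space containing the centre of gravity of a convex body contains at least the fraction $1/e$ of its volume. Thus each clearing multiplies the volume of $W$ by at most $1-1/e$. As long as $W$ is not empty, its volume is at least $(r/5)^{m-1}$ times the initial one. Hence there are at most $1+2.2(m-1)\log(5/r)\le N(r)$ clearings.

Next we clear all of $S$ by at most $N(r)^2$ balls of radius $r$, by the following recursion. Put $N=N(r)>9$, $r'=N^{-3}$ and $N'=N(r')$. Note that

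$$N'\le12m\log N\le72mN^{1/6}.$$

If $N'>N^{1/2}$, then $N<(72m)^3$. We apply the first part to a ball containing $S$, and the centres form a route of length at most $2(72m)^3$.

If $N'\le N^{1/2}$, we use the procedure for the radius $r'$ and clear each of its balls by the first part. This takes at most $N'^2N\le N^2$ balls of radius $r$. Each new centre lies within $r'$ of the centre of the ball being cleared. So the route becomes longer by at most $2r'N^2=2/N$.

Each level of the recursion replaces $N$ by at most its square root, and $N$ stays above 9. Hence the recursion ends, and the added lengths sum to less than 1. Taking $r=\eta$ proves the lemma. ∎

The answers will be obtained from play. Fix one of the conditions (a)–(c) and $\rho\in(0,1)$, and put $\kappa_s=250\log(2ms^2/\rho)$.

A *trial* of $x\in S$ with tolerance $\varepsilon$, started at time $s$, consists in using one mixed strategy $\tilde x$ at the stages $s+1,\dots,t$. There are two kinds.

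* In a *test*, $\tilde x=x$, $\Sigma=1$, and the observation at stage $n$ is $\xi[n]$.
* In a *measurement*, $\varepsilon\le1$, $\tilde x_i=(1-\varepsilon/8)x_i+\varepsilon/(8m)$ and $\Sigma=8m/\varepsilon$. The observation is the vector with coordinates $\xi[n]\mathbf 1\{i_n=i\}/\tilde x_i$.

The end $t$ is the least integer greater than $s$ such that

$$t-s\ge\kappa_s\Sigma\varepsilon^{-2},\qquad \hat R(s,t)\le\varepsilon(t-s)/4. \tag{4}$$

Here $\hat R(s,t)=Kb(s,t)$ in cases (b) and (c), while in case (a)

$$\hat R(s,t)=Kt^\beta+2\sum_{n\le s}\|p[n]-\tilde x\|.$$

Thus $t$ is finite and is known at time $s$. Each coordinate of each observation is truncated to $[-8\Sigma/\varepsilon,8\Sigma/\varepsilon]$. The *result* is the average of the truncated observations, with each coordinate then truncated to $[-1,1]$.

A test is *correct* if its result is within $\varepsilon$ of $f(x)$. A measurement with result $g$ is *correct* if

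$$\langle g,x\rangle\le f(x)+\varepsilon,\qquad \langle g,p\rangle\ge f(p)-\varepsilon\quad\text{for all }p\in S. \tag{5}$$

LEMMA 2. *Let $\Omega$ be the event that the chosen condition holds. For each $s\ge1$, the probability that $\Omega$ occurs and an incorrect trial starts at time $s$ is at most $\rho/s^2$.*

PROOF. On $\Omega$ we have $R(s,t)\le\hat R(s,t)$. Only case (a) needs an argument. Let $j$ be a best reply to $\tilde x$. For $n\le s$,

$$V(p[n],q[n])-V(p[n],j)\ge-2\|p[n]-\tilde x\|,$$

and the same differences for $s<n\le t$ sum to $R(s,t)$. The total is at most $R(0,t)$, which gives the inequality.

Let $\bar g$ be the average of $Aq[n]$ over the trial. By (4),

$$\langle\bar g,\tilde x\rangle\le f(\tilde x)+\varepsilon/4,\qquad\langle\bar g,p\rangle\ge f(p)\quad(p\in S).$$

Also $\|\tilde x-x\|\le\varepsilon/4$. Hence a test is correct if its result is within $\varepsilon/4$ of $\langle\bar g,\tilde x\rangle$. A measurement is correct if each coordinate of its result is within $\varepsilon/4$ of that of $\bar g$.

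These quantities lie in $[-1,1]$ and are the averages of the conditional means of the observations. Each coordinate has conditional second moment at most $\Sigma$, so truncation changes its conditional mean by at most $\varepsilon/8$.

We use Freedman's inequality [20]. A martingale starting at zero, with increments bounded by $u$ and total conditional variance at most $\sigma^2$, exceeds $z$ in absolute value with probability at most $2\exp\{-z^2/(2\sigma^2+2uz/3)\}$. With $u=16\Sigma/\varepsilon$, $\sigma^2=(t-s)\Sigma$ and $z=(t-s)\varepsilon/8$, this is at most

$$2\exp\{-(t-s)\varepsilon^2/(250\Sigma)\}\le\rho/(ms^2).$$

There are at most $m$ coordinates, and the lemma follows. ∎

## 4. Learning algorithm

We aim at the following rates:

$$a[n]=\begin{cases}(\log n\,\log_2n\cdots\log_\nu n)^{-1}&\text{in case (a), with }0\le\beta<1,\\ (n^{1-\beta}\log n)^{-1/2}&\text{in case (b), with }1/3<\beta<1,\\ n^{-(1-\beta)/(2-\beta)}&\text{in case (c), with }1/2<\beta<1.\end{cases} \tag{6}$$

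In case (a), $\nu$ is any positive integer, and in the other cases we put $\nu=1$. We set $a[n]=1$ while $\log_\nu n$ is undefined or less than 1, so that $a[n]$ is nonincreasing.

The algorithm uses an integer $s_0\ge2$, a number $M\ge1$ and a decreasing function $\eta(\cdot)$ with values in $(0,1]$. They are chosen in the proof below. Put $\varepsilon[n]=Ma[n]$.

In the first $s_0$ stages player I uses the uniform strategy, which is also his first *base*. After that he plays in *cycles*. In a cycle started at time $s$ he puts $\eta=\eta(s)$ and $Q=N(\eta)^2$, and runs the searcher of Lemma 1. When the searcher names $y$, player I repeats the following *leg* until it produces an answer. The current base is denoted by $x$.

1. Measure $x$ with tolerance $\eta$, and let $g$ be the result. If $x=y$, answer $g$.
2. Otherwise walk from $x$ towards $y$, in steps, to the point at distance $\min(\|y-x\|,1/Q)$ from $x$. A step started at time $n$ has length $\varepsilon[n]$, or less if it reaches that point. Its endpoint is tested with tolerance $\varepsilon[n]$. A result below $\langle g,x\rangle-4\varepsilon[n]$ is an *alarm*, and ends the walk at once.
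3. Measure the last point $x'$ of the walk with tolerance $\eta$, and let $g'$ be the result. If there was no alarm and $\langle g',x'-x\rangle>0$, make $x'$ the base. Otherwise keep the base and answer $g'$.

The cycle ends when the searcher stops. Among the measurements of the cycle, take one whose point $z$ and result $g$ make $\langle g,z\rangle$ largest. This $z$ is the first base of the next cycle.

THEOREM 1. *Consider one of the cases in* (6), *and let $\rho\in(0,1)$. The parameters can be chosen, independently of $l$ and of the game, with*

$$M\le\{Km\log(3/\rho)\}^{C},\qquad C=C(\beta,\nu),$$

*so that the following holds for every game satisfying* (1) *and every behaviour of player II. Let $\Omega$ be the event that his regret satisfies the chosen condition. Then:*

(i) *on $\Omega$, except for an event of probability at most $\rho$,*

$$D(p[n])\le60Ma[n]\qquad\text{for all }n; \tag{7}$$

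(ii) *almost surely on $\Omega$, the inequality in* (7) *holds for all sufficiently large $n$;*

(iii) $\mathrm E[D(p[n])^2\mathbf 1_\Omega]\le(61Ma[n])^2$ *for all $n$.*

PROOF. *Counting the trials of a cycle.* Each move of the base reduces its distance to the named point by the length of the move. This distance is initially at most 2, and a change of the named point increases it by at most $\|y_{k+1}-y_k\|$. By Lemma 1, the base travels at most $L$ in a cycle.

At most $Q$ legs produce an answer, at most $Q$ bring the base to the named point, and every other leg moves the base by $1/Q$. So there are at most $(L+2)Q$ legs, and their walks have total length at most $L+1$.

Call a test *regular* if its step is neither the first nor the last of its walk. Such a step has length exactly $\varepsilon[n]$, and this length is at most 1. The number of other trials in the cycle is at most

$$J(s)=4(L+2)N(\eta(s))^2=O\{m^5\log^2(5/\eta(s))\}.$$

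These counts hold whatever the results of the trials are.

*Choice of the parameters.* In case (a) put

$$c=\tfrac12,\qquad\eta(n)=\exp\{-(\log n)^{1/8}\},\qquad\zeta(n)=(\log n)^{-1/2}.$$

In cases (b) and (c), let $\alpha=(1-\beta)/2$ and $\alpha=(1-\beta)/(2-\beta)$ respectively. The restrictions in (6) allow us to choose $\sigma$ with $\alpha<\sigma<\min(1/3,1-\beta)$. Then choose $c\in(0,1/2]$ with

$$\alpha e^{2c}<\sigma,\qquad\max\{3\sigma,\ \beta+\sigma,\ \sigma/(1-\beta)\}<1-c, \tag{8}$$

and put $\eta(n)=n^{-\sigma}$ and $\zeta(n)=n^{-c}$.

Let $\mu=Km\log(3/\rho)\ge2$. We call $n$ *large* if $\log n\ge\mu^{C}$ in case (a), or $n\ge\mu^{C}$ in the other cases, for a sufficiently big $C=C(\beta,\nu)$. Let $s_0$ be the least large integer.

We measure time by the clock $\Theta(n)=\log_{\nu+1}n$. By (2) and (6), $w_n(a[n])\ge\Theta'(n)/2$ for large $n$, and hence

$$w_n(\varepsilon[n])\ge M\Theta'(n)/2. \tag{9}$$

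For large $n$ we also have

$$n^{-1/2}\le\eta(n)\le a[n],\qquad16m\kappa_n\eta(n)^{-3}\le n^{1-c},\qquad J(n)\zeta(n)\le c/2. \tag{10}$$

Moreover, for large $s$,

$$J(s)\eta(s)\le a[n]\qquad\text{whenever }n\ge s\text{ and }\Theta(n)\le\Theta(s)+2c. \tag{11}$$

In cases (b) and (c), this follows from $n\le s^{\exp(2c)}$ and (8).

In case (a), the hypothesis of (11) gives $\log\log n\le(\log s)^{o(1)}$. This is immediate for $\nu=1$. For $\nu\ge2$ we have $\log_{\nu+1}n=o(\log_\nu s)$, and repeated exponentiation gives $\log_3n=o(\log_2s)$. Hence, for large $s$,

$$\log\frac1{a[n]}\le\nu\log\log n\le\tfrac12(\log s)^{1/8}\le\log\frac1{J(s)\eta(s)},$$

which is (11).

Finally put

$$K'=20(4K)^{1/(1-\beta)},\qquad M=\max\{2/a[s_0^2],\ 6K'(L+1)/c\}.$$

This $M$ is bounded by a power of $\mu$, as required.

*Duration of a trial.* A trial started at time $n$ has tolerance at least $\eta(n)$. By (8) and (10), both requirements in (4) are met by the duration $\lfloor n^{1-c}\rfloor$ in cases (b) and (c). In case (a) we have $\hat R(n,t)\le Kt^\beta+4n$, and they are met by the duration $\lceil32n/\eta(n)\rceil$. In every case, since $n$ is large, the end $t$ satisfies

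$$\Theta(t)-\Theta(n)\le\log\log t-\log\log n\le\zeta(n),\qquad\varepsilon[n]\le2\varepsilon[t]. \tag{12}$$

For a regular test, with $\varepsilon=\varepsilon[n]\le1$, we need the sharper bound

$$t-n\le K'T_n(\varepsilon)+2\kappa_n\varepsilon^{-2}. \tag{13}$$

In cases (b) and (c), this follows directly from (4), because we already know that $t\le2n$.

In case (a), let the step lead from $x''$ to $x'$. The preceding trial was a test of $x''$, with tolerance at most $2\varepsilon$. Its stopping rule gives $2\sum_{i\le n}\|p[i]-x''\|\le\varepsilon n/2$. Therefore

$$2\sum_{i\le n}\|p[i]-x'\|\le5\varepsilon n/2.$$

Also $K(21n)^\beta\le5\varepsilon n/2$ and $\kappa_n\varepsilon^{-2}\le n$, since $\varepsilon\ge\eta(n)$ and $n$ is large. So the duration $20n$ satisfies (4), and (13) holds.

*Duration of a cycle.* By (10), $\kappa_n\le na[n]^3$. Also $\Theta'$ is decreasing and $\Theta'(n)\le1/n$. Thus (9) and (13) show that a regular test advances the clock by at most

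$$2K'\varepsilon/M+2a[n]^3\varepsilon^{-2}\le3K'\varepsilon/M,$$

where $\varepsilon$ is the length of its step.

Let $s_0<s_1<\cdots$ be the starting times of the cycles $0,1,\dots$. Adding over the trials of a cycle, we get

$$\Theta(s_{k+1})-\Theta(s_k)\le3K'(L+1)/M+J(s_k)\zeta(s_k)\le c. \tag{14}$$

This too holds whatever the results of the trials are. Writing $\eta_k=\eta(s_k)$, we obtain from (11)

$$J(s_k)\eta_k\le a[n]\le\varepsilon[n]\qquad(s_k\le n\le s_{k+2}). \tag{15}$$

For $n\le s_0^2$ we have $\varepsilon[n]\ge2$. At such times the inequality in (7) is trivial and no regular test starts. By (10) and (12), the other trials of cycle 0 increase $\log\log n$ by at most $1/4$ in all. Hence $s_1\le s_0^2$.

*Outcome of a cycle.* Suppose that all trials of cycle $k$ are correct, and write $\eta=\eta_k$. If an alarm occurs at $x'$ in a test started at time $n$, then (5) and (15) give

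$$f(x')<\langle g,x\rangle-3\varepsilon[n]\le f(x)-2\eta.$$

Consequently

$$\langle g',x'\rangle\le f(x')+\eta<f(x)-\eta\le\langle g',x\rangle.$$

So $\langle g',x'-x\rangle\le0$ whenever $g'$ is given as an answer. Since $y-x'$ is a nonnegative multiple of $x'-x$, it follows that $\langle g',y\rangle\le\langle g',x'\rangle$.

Thus every answer $g_i$ is the result of a measurement of some point $z_i$ with $\langle g_i,y_i\rangle\le\langle g_i,z_i\rangle$. Apply (3) to an optimal strategy $p^*$. For some $i$, and for the point $z$ selected at the end of the cycle,

$$v-\eta\le\langle g_i,p^*\rangle\le\langle g_i,z_i\rangle+\eta\le f(z)+2\eta.$$

Hence

$$D(z)\le3\eta_k. \tag{16}$$

No assumption on the first base of the cycle was used here.

*The strategies played in a cycle.* Let $k\ge1$ and $s_k<n\le s_{k+1}$. Suppose that all trials of cycles $k-1$ and $k$ are correct. When the base moves from $x$ to $x'$,

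$$f(x')\ge\langle g',x'\rangle-\eta_k>\langle g',x\rangle-\eta_k\ge f(x)-2\eta_k.$$

There are at most $J(s_k)/4$ such moves. By (15) and (16), every base $x$ of cycle $k$ therefore satisfies

$$D(x)\le3\eta_{k-1}+J(s_k)\eta_k/2\le2a[n].$$

The first step of a walk loses at most its own tolerance. If a point of the walk passes a test with tolerance $\varepsilon'$, its value is at least

$$\langle g,x\rangle-5\varepsilon'\ge f(x)-6\varepsilon'.$$

The next point then has value at least $f(x)-7\varepsilon'$. In this leg it is used only in the next trial and possibly the one after that. If stage $n$ belongs to one of these, then $\varepsilon'\le8\varepsilon[n]$ by (12).

Passing from a point to the strategy $\tilde x$ of its trial loses at most $\eta_k/4\le a[n]$. Altogether,

$$D(p[n])\le3a[n]+56\varepsilon[n]\le60Ma[n].$$

*Conclusion.* Assertion (i) now follows from Lemma 2, since $\sum_{s\ge2}s^{-2}<1$. By the Borel–Cantelli lemma, almost surely on $\Omega$ only finitely many trials are incorrect. This gives (ii).

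For (iii) we may suppose $n>s_0^2$. Let $s$ be the least integer with $s\ge s_0$ and $\Theta(n)\le\Theta(s)+2c$. By (14), neither the cycle containing stage $n$ nor the preceding one starts before time $s$. By Lemma 2, (10) and (11), the probability that $\Omega$ occurs and the inequality in (7) fails at $n$ is at most

$$2/s\le2\eta(s)^2\le2a[n]^2.$$

Since $D\le2$, assertion (iii) follows. ∎

## 5. Limit on the rate of convergence

The next theorem applies to every rule of player I. The rule may depend on $m$ and $l$, and may even use the past pure strategies of player II.

THEOREM 2. *Fix one of* (a)–(c), *with $K\ge1$ and $0\le\beta<1$, and let $d[n]>0$ tend to zero. Say that $\{d[n]\}$ is guaranteed in size $m\times l$ if some rule gives*

$$\mathrm P\{D(p[n])\le d[n]\text{ for all }n\}\ge2/3$$

*in every $m\times l$ game satisfying* (1), *against every opponent who satisfies the condition with probability one.*

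(i) *If $m$ is even and $\{d[n]\}$ is guaranteed in size $m\times(m+2)$, then*

$$\sum_{n=1}^\infty w_n(4m\,d[n])\ge\frac{2^{m/2}}{2m}.$$

(ii) *If $m\ge5$ and the same $\{d[n]\}$ is guaranteed in size $m\times l$ for every $l$, then $\sum_nw_n(d[n])=\infty$.*

*In case* (a), *opponents with $R(0,t)\le0$ for all $t$ suffice for these conclusions.*

PROOF. Let $0<h\le1$ and $H\ge1$. Suppose we have finitely many affine functions $u_\theta$ $(\theta\in\Gamma)$ and $\psi_1=0,\psi_2,\dots,\psi_{l-1}$ on $S$, all bounded by $H$ in absolute value. Put $\psi=\max_j\psi_j\ge0$ and $\varphi_\theta=u_\theta-\psi$, and assume:

(A) $\varphi_\theta\le1$, and the sets $U_\theta=\{p:\varphi_\theta(p)>1-h\}$ are pairwise disjoint;

(B) for each $\theta$ and each $\lambda\in[0,1]$, there is $p\in S$ with $\psi(p)=0$ and $u_\theta(p)=\lambda$.

Put $\gamma[n]=4Hd[n]$. We shall show that a guarantee in size $m\times l$ implies

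$$\sum_nw_n(\gamma[n])\ge h|\Gamma|/3. \tag{17}$$

We may suppose that the series converges.

*The games.* Let $\theta\in\Gamma$, $\lambda\in(1-h,1]$ and $\delta\in(0,1/2]$. Define a game by

$$V(p,j)=\frac{\delta u_\theta(p)-\psi_j(p)}{2H}\quad(j<l),\qquad V(p,l)=\frac{\delta u_\theta(p)+\lambda-u_\theta(p)}{2H}.$$

The entries lie in $[-1,1]$, and we let the payoffs take the values $\pm1$. By (B), $v\ge\delta\lambda/(2H)$. The last column then gives

$$D(p)\ge\frac{\varphi_\theta(p)-\lambda}{4H}. \tag{18}$$

For $\lambda=1$, the other columns give

$$D(p)\ge\frac{\delta\{1-\varphi_\theta(p)\}}{2H}. \tag{19}$$

*The opponents.* Put $X_n=\varphi_\theta(p[n])$. In case (a), let $\tau_\lambda$ be the first $t$ with $\sum_{n\le t}(X_n-\lambda)>0$. In cases (b) and (c), let it be the first $t$ such that

$$\sum_{n=s+1}^t(X_n-\lambda)>b(s,t)\qquad\text{for some }s<t. \tag{20}$$

At stages $n<\tau_\lambda$, player II uses the first $j<l$ which maximizes $\psi_j(p[n])$. From stage $\tau_\lambda$ on, he uses a best reply to $p[n]$ among all columns.

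No stage contributes positively to his regret with respect to a column $j<l$. With respect to column $l$, stage $n$ contributes $(X_n-\lambda)/(2H)$ if $n<\tau_\lambda$, and at most zero otherwise. As $b(s,t)$ is nondecreasing in $t$, he satisfies the condition. In case (a) he has $R(0,t)\le0$.

By (A), $\tau_1=\infty$. Let $\mathrm P_{\theta,\delta}$ be the law of the play for $\lambda=1$. Only the last column depends on $\lambda$. So the play for any $\lambda$ has the law $\mathrm P_{\theta,\delta}$ up to and including the choice of $p[\tau_\lambda]$.

*Levels that are passed safely.* Define the random set

$$Z=\{\lambda\in(1-h,1):\ \tau_\lambda<\infty,\ X_n\le\lambda+\gamma[n]\text{ for all }n\le\tau_\lambda\}.$$

By the guarantee for $\lambda=1$ and (19), we have $X_n\to1$ with $\mathrm P_{\theta,\delta}$-probability at least $2/3$. In that event $\tau_\lambda<\infty$ for every $\lambda<1$.

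By the guarantee for a fixed $\lambda$ and (18), the event that $\tau_\lambda<\infty$ but $\lambda\notin Z$ has probability at most $1/3$. Hence $\mathrm P_{\theta,\delta}\{\lambda\in Z\}\ge1/3$. By Fubini's theorem, the Lebesgue measure of $Z$ satisfies

$$\mathrm E_{\theta,\delta}|Z|\ge h/3. \tag{21}$$

On the other hand, we claim that for every play

$$|Z|\le\sum_nw_n(\gamma[n])\,\mathbf 1\{p[n]\in U_\theta\}. \tag{22}$$

In case (a), let $\lambda\in Z$ and $\tau_\lambda=n$. Then $\sum_{i<n}(X_i-\lambda)\le0$, so

$$0<\sum_{i\le n}(X_i-\lambda)\le X_n-\lambda\le\gamma[n].$$

Thus $p[n]\in U_\theta$, and $\lambda$ lies in the interval of length $\gamma[n]/n$ whose right end is $n^{-1}\sum_{i\le n}X_i$. Summing over $n$ gives (22).

In the other cases, let $I_n(\lambda)$ be the indicator of $0<X_n-\lambda\le\gamma[n]$. For $\lambda\in Z$, (20) gives $s<t$ with

$$\sum_{n=s+1}^t\gamma[n]I_n(\lambda)>b(s,t).$$

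In case (b), this implies $\sum_n\gamma[n]n^{-\beta}I_n(\lambda)\ge1$. In case (c), Hölder's inequality gives

$$\sum_{n\le t}\gamma[n]^{1/(1-\beta)}I_n(\lambda)\ge\log3t.$$

In both cases, therefore,

$$\sum_nI_n(\lambda)/T_n(\gamma[n])\ge1\qquad(\lambda\in Z).$$

The integral of $I_n$ over $(1-h,1)$ is at most $\gamma[n]\mathbf 1\{p[n]\in U_\theta\}$. Integration over $\lambda$ proves (22).

Combining (21) and (22), we obtain

$$h/3\le\sum_nw_n(\gamma[n])\,\mathrm P_{\theta,\delta}\{p[n]\in U_\theta\}. \tag{23}$$

Let $\mathrm P_0$ be the law of the play for $\lambda=1$ and $\delta=0$. It does not depend on $\theta$, since the last column is never used. On the first $n$ stages, its total variation distance from $\mathrm P_{\theta,\delta}$ is at most $n\delta$. Letting $\delta\to0$ and using dominated convergence, we see that (23) holds with $\mathrm P_0$. Summing over $\theta$ and using the disjointness in (A), we get (17).

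*Proof of* (i). Let $m=2k$ and $z_i=p_{2i-1}-p_{2i}$ for $i=1,\dots,k$. Take $\Gamma=\{-1,1\}^k$ and $u_\theta=\langle\theta,z\rangle$. Let the $\psi_j$ be $0$ and the $2k$ functions $\pm kz_i-1$. Then $l=m+2$, and we may take $H=m$.

Clearly $\varphi_\theta\le1$ and $|z_i|\le(1+\psi)/k$. If $\theta_iz_i\le0$ for some $i$, then

$$\varphi_\theta\le(k-1)(1+\psi)/k-\psi\le1-1/k.$$

So, with $h=1/k$, the vector $z$ has sign pattern $\theta$ on $U_\theta$, and (A) holds. For (B), take $p_{2i-1}=(1+\lambda\theta_i)/m$ and $p_{2i}=(1-\lambda\theta_i)/m$. Now (17) gives (i).

*Proof of* (ii). Fix an affine map $z:S\to\mathbb R^4$ whose image contains the Euclidean unit ball, and put $H=1+\max|z|$. For small $r>0$, choose a set $\Gamma$ of unit vectors with mutual distances at least $r$ and $|\Gamma|\ge c_0r^{-3}$, where $c_0>0$ is an absolute constant.

Put $u_\theta=\langle\theta,z\rangle$. Let the $\psi_j$ be $0$ and the functions

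$$\frac{\langle\theta+\theta',z\rangle}{|\theta+\theta'|}-1\qquad(\theta,\theta'\in\Gamma,\ \theta+\theta'\ne0).$$

For all $\theta,\theta'\in\Gamma$,

$$\varphi_\theta+\varphi_{\theta'}\le|\theta+\theta'|(1+\psi)-2\psi\le|\theta+\theta'|.$$

The last number equals 2 if $\theta=\theta'$, and is at most $2-r^2/4$ otherwise. So (A) holds with $h=r^2/8$. A point with $z=\lambda\theta$ gives (B).

The right side of (17) is now at least $c_0/(24r)$, while the left side does not depend on $r$. Hence the series diverges. Since $w_n(\varepsilon)$ is proportional to a fixed power of $\varepsilon$, this proves (ii). ∎

Call a positive sequence $\{d[n]\}$ *attainable* if there is a polynomial $\Pi$ such that $\{\Pi(m,l)d[n]\}$ is guaranteed in size $m\times l$ for all $m$ and $l$. The two theorems give an exact criterion on the usual scales of rates.

THEOREM 3. *Let $\beta$ be restricted as in* (6). *Suppose that $d[n]\to0$ and that, for all sufficiently large $n$,*

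$$d[n]=n^{-\gamma_0}(\log n)^{-\gamma_1}\cdots(\log_\nu n)^{-\gamma_\nu},$$

*where $\nu$ is arbitrary in case* (a) *and $\nu=1$ in cases* (b) *and* (c). *Then $\{d[n]\}$ is attainable if and only if*

$$\sum_nw_n(d[n])=\infty.$$

*The necessity holds for every positive sequence tending to zero and every $0\le\beta<1$.*

PROOF. If the series converges, then $\sum_nw_n(4m\,\Pi(m,m+2)d[n])$ grows at most polynomially in $m$. Attainability would contradict Theorem 2 (i).

If the series diverges, Bertrand's test shows that $w_n(d[n])$ is eventually at least a positive multiple of $(n\log n\cdots\log_\nu n)^{-1}$. Hence $a[n]=O(d[n])$, and Theorem 1 (i) applies with $\rho=1/3$. ∎

Finally, consider the usual value $\beta=1/2$. Under (a) the criterion is $\sum d[n]/n=\infty$, so no negative power of $n$ is attainable. Under (b) it is $\sum d[n]^2/\sqrt n=\infty$, and the best rate of the form $n^{-\gamma_0}(\log n)^{-\gamma_1}$ is $n^{-1/4}(\log n)^{-1/2}$.

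Under (c), the condition $\sum d[n]^3/\log3n=\infty$ is necessary. Since $R(s,t)\le2(t-s)$, condition (c) with $\beta=1/2$ implies (c) with any larger $\beta$ and the constant $2K$. So $n^{-\gamma}$ is attainable for $0<\gamma<1/3$ and is not attainable for $\gamma>1/3$. We have not decided the endpoint $\gamma=1/3$.
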